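# Online Learning in Risk-Sensitive Constrained MDPs with a Known Fallback: The Sharp Regret Exponent at Polynomial Horizon Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in a finite episodic MDP with unknown transitions, where expected reward is maximized under entropic risk constraints with parameter $\alpha<0$. Known regret and violation bounds grow exponentially with the horizon $H$. We remove this growth when the agent knows a fallback policy whose entropic cost from every state is at most $\kappa$. For fixed $\alpha$ and $\kappa$, consider regret and violation bounds that are polynomial in $H$ and in the numbers $S$ and $A$ of states and actions. We prove that the optimal exponent of the number of episodes $K$ in such bounds is
$$\max\{1/2,\;1-e^{-|\alpha|\kappa}\}.$$
The square-root rate therefore survives exactly up to $|\alpha|\kappa=\log 2$. Our upper bounds allow no cancellation between episodes, need no Slater condition, and do not depend on the number of constraints. Violation can be made zero when $\kappa$ is below every cost budget. When $\kappa=0$ and costs are known, we obtain zero violation and regret $\tilde{\mathcal O}(H^2S\sqrt{AK})$ under any monotone constraint on the law of the costs. This rate is minimax optimal for $K\ge H^2S^2A$, up to logarithms, already for entropic constraints of unrestricted number and risk parameter.

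## 1. Introduction

Constrained Markov decision processes (CMDPs) separate what an agent should earn from what it must avoid. A constraint on expected cost says little about rare, large losses. An entropic risk constraint controls them by bounding an exponential moment of the total cost.

Ghosh and Moharrami (2025) gave the first sublinear guarantees for learning under such a constraint. Their regret and violation are of order $K^{3/4}$ and carry the factor $(e^{|\alpha|H}-1)/|\alpha|$. They leave open better rates, violation without cancellation, several constraints, and other risk measures. The exponential factor is the most serious limitation: at any fixed level of risk aversion, the bounds are informative only after exponentially many episodes.

Some structure is needed to remove this factor, because a transition too rare to be observed can lead to a long run of costs. Many safety-critical systems offer such structure. A vehicle can pull over, a plant can shut down, and an operator can take control. These fallbacks have a cost, but it need not grow with the horizon. We therefore ask:

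*Does a fallback make risk constraints learnable at a cost polynomial in the horizon, and at what rate?*

**Our Contributions**:

- Given a known fallback of entropic cost at most $\kappa$ from every state, we obtain regret and violation $\tilde{\mathcal O}(K^{\max\{1/2,\,1-e^{-|\alpha|\kappa}\}})$. The prefactor is polynomial in $S,A,H$ for fixed $\alpha,\kappa$, and is independent of the number of constraints (Theorem 5.1).
- We prove that no bound polynomial in $H$ has a smaller exponent, even with one constraint and two actions (Theorem 5.2 and Corollary 5.3).
- For a free fallback and known costs, we learn under any monotone constraint with zero violation and regret $\tilde{\mathcal O}(H^2S\sqrt{AK})$. No convexity, continuity or strict feasibility is needed (Theorem 5.4).
- We match this last rate in all four parameters, using exponentially many entropic constraints and a large $|\alpha|$ (Theorem 5.5). It exceeds the unconstrained minimax rate by $\sqrt{HS}$.

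For a fixed number of entropic constraints, each episode requires one linear program of polynomial size. For general monotone constraints our result is statistical only.

### 1.1. Related Works

**Risk-Sensitive RL:** Fei et al. (2020; 2021) bound the regret for an unconstrained entropic objective and show that exponential dependence on $|\alpha|H$ is unavoidable in general. Essakine and Vernade (2026) sharpen this dependence for best-policy identification, and Bahrami et al. (2026) do so for discounted problems with a generative model. Our exponent has the form familiar from heavy-tailed bandits (Bubeck et al., 2013). There a moment bound is assumed. Here it follows from the option to fall back, through the stopping argument of Garsia (1973). The same critical exponent occurs in the reverse Hölder inequality for $A_1$ weights (Bojarski et al., 1992).

**Constrained RL:** The closest work is Ghosh and Moharrami (2025), whose model and budget augmentation we use. Lee et al. (2025) study risk constraints imposed on the occupancy measure rather than on the total cost. For risk-neutral constraints, Liu et al. (2021) and Bura et al. (2022) achieve zero violation by combining pessimistic costs with optimistic rewards. We follow that pattern. Their baseline need only be safe from the initial state, and their regret grows as its safety margin shrinks.

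**Fallbacks:** A free fallback resembles the null arm in bandits with knapsacks (Badanidiyuru et al., 2018). Backup policies also appear in intervention-based safe RL (Wagener et al., 2021). Sending poorly known transitions to an absorbing state is a standard modeling device (Brafman and Tennenholtz, 2002; Qiao et al., 2022). We additionally apply rejection sampling during execution, so that the model dominates the real episode path by path.

## 2. Problem Formulation

The MDP has $S$ states, $A$ actions, horizon $H$, initial state $s_1$ and unknown kernels $P=\{P_h\}_{h\le H}$. The rewards $r_h(s,a)$ and utilities $g_{i,h}(s,a)$, $i\in[m]$, are deterministic, known, and in $[0,1]$. Section 6 treats unknown values. Policies may be randomized and history-dependent. Define
$$V_r^\pi=\mathbb E^\pi\sum_{h=1}^H r_h,\qquad V_{g_i}^\pi=\frac1\alpha\log\mathbb E^\pi\exp\Big(\alpha\sum_{h=1}^H g_{i,h}\Big).$$
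We assume that the following problem is feasible, and let $\pi^*$ be a solution:
$$V^*=\max_\pi V_r^\pi\quad\text{subject to}\quad V_{g_i}^\pi\ge B_i\ \text{ for all } i\in[m].\tag{1}$$

Write $\gamma=|\alpha|$, and call $c_{i,h}=1-g_{i,h}$ a *cost*. With $C_i=\sum_h c_{i,h}$, constraint $i$ says that $\gamma^{-1}\log\mathbb E e^{\gamma C_i}$ is at most the budget $H-B_i$.

**Assumption 2.1.** The agent knows a number $\kappa\ge0$ and a Markov policy $\pi^\circ$, the *fallback*, such that for all $i,h,s$,
$$\frac1\gamma\log\mathbb E^{\pi^\circ}\Big[\exp\Big(\gamma\sum_{t=h}^Hc_{i,t}\Big)\,\Big|\,s_h=s\Big]\le\kappa .$$

The assumption always holds with $\kappa=H$. It places no restriction on the costs of other policies, and the fallback may earn no reward. Set
$$F=e^{\gamma\kappa},\qquad q=\max\{2,F\},\qquad \zeta=1-\max_i e^{-\gamma(H-B_i-\kappa)}.$$
Thus $\zeta>0$ exactly when $\kappa$ is below every budget.

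**Learning Metric**: If the agent executes $\tilde\pi^k$ in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V^*-V_r^{\tilde\pi^k}\big]_+,\qquad \mathrm{Violation}(K)=\sum_{k=1}^K\max_i\big[B_i-V_{g_i}^{\tilde\pi^k}\big]_+ .$$
These dominate the signed sums used by Ghosh and Moharrami. The notation $\tilde{\mathcal O}$ hides logarithms of $S,A,H,K,1/\delta$ only.

## 3. Solution Methodology

**Rare histories carry the risk.** A history of exponentially small probability can contribute a constant fraction of $\mathbb E e^{\gamma C_i}$. Accuracy in total variation therefore does not certify feasibility. Our agent hands control to the fallback at random, more often after transitions that it has rarely seen.

**Handing over is costly.** A hand-over can multiply the exponential cost by $F$, and it tends to occur on these same rare histories. We must bound the exponential cost that a good policy places on a rare event. This bound determines the regret exponent.

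### 3.1. Weights and Stopping

Define the weights
$$w_{i,h}=\exp\Big(\gamma\sum_{t<h}c_{i,t}-\gamma(H-B_i)\Big),$$
and let $W_i$ be the weight at the end of the episode. Weights never decrease, and
$$B_i-V_{g_i}^\pi=\gamma^{-1}\log\mathbb E^\pi W_i.\tag{2}$$

For planning we add an action *stop*, which multiplies every weight by $F$ and ends the episode. Let $\Pi^+$ be the enlarged policy class. A stop is executed by following $\pi^\circ$ until step $H$. By Assumption 2.1, execution gives at least the planned reward and at most the planned expected weights.

We also use substochastic kernels $Q$. Their missing mass is an *interruption*, which ends the episode and leaves the weights unchanged. Expectations are written $\mathbb E_Q^\pi$. From now on, $\sum_h$ runs over the steps at which an ordinary action is played before the episode ends.

**Lemma 3.1.** *Let $Q\le Q'$ entrywise and $\pi\in\Pi^+$. The two episodes can be coupled so that the $Q$-episode is the $Q'$-episode, possibly interrupted earlier. Hence any quantity that never decreases during an episode has no larger expectation under $Q$ than under $Q'$.*

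*Proof.* After each transition of the $Q'$-episode, interrupt its copy with probability $1-Q_h(s'|s,a)/Q'_h(s'|s,a)$. ∎

### 3.2. Thinned Kernels

Let $\iota=4\log(4S^2AHK/\delta)$. Before episode $k$, let $N=N_h(s,a,s')$ be the number of recorded transitions. Put $n=\sum_{s'}N_h(s,a,s')$, $\bar n=\max\{1,n\}$ and $\hat P=N/\bar n$. Define, entry by entry,
$$z=\Big[1-\sqrt{\iota/N}\Big]_+,\qquad P^k=z\hat P,\qquad \tilde P^k=z^2P,\tag{3}$$
with $z=0$ if $N=0$.

The agent plans with $P^k$, whose interruption probability is
$$\ell_h(s,a)=1-\sum_{s'}P_h^k(s'|s,a).$$
During execution it continues after each transition with probability $z^2$, and otherwise falls back. Until the hand-over, the real episode thus follows $\tilde P^k$. We abbreviate $\mathbb E_k=\mathbb E_{P^k}$, $\tilde{\mathbb E}_k=\mathbb E_{\tilde P^k}$ and $\ell_h=\ell_h(s_h,a_h)$.

**Lemma 3.2.** *On an event $\mathcal E$ of probability at least $1-\delta/2$, for every episode and every entry,*
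$$z^3\hat P\le\tilde P^k\le P^k\le P .$$
*On $\mathcal E$, the interruption probability of $\tilde P^k$ is at most $3\ell$. Moreover, $\ell^2\le S\iota/\bar n$ always.*

## 4. Algorithm

Set
$$D=2H^2S^2A\iota^2,\qquad \varepsilon=D/K,\qquad \varepsilon_0=\min\{1,\gamma\}/K.$$
For $\pi\in\Pi^+$ define
$$\begin{aligned}
R^k(\pi)&=\mathbb E_k^\pi\sum_h(r_h+H\ell_h),\\
Z_i^k(\pi)&=\mathbb E_k^\pi\Big[W_i+3(F-1)\sum_h\ell_h\,w_{i,h+1}\Big],\\
v^k(\pi)&=\mathbb E_k^\pi\sum_h\min\{\ell_h,H\ell_h^2\},\\
u^k(\pi)&=\varepsilon_0+6(F-1)\,\iota\,\varepsilon^{1/q}\big(1+v^k(\pi)/\varepsilon\big).
\end{aligned}$$
Here $R^k$ is an optimistic reward, $Z_i^k$ charges in advance for hand-overs, and $u^k$ is an exploration bonus.

Let $\hat Z_i^k$ be $Z_i^k$ computed with each ordinary cost rounded up to a multiple of $\varepsilon_0/(2\gamma H)$. Rounding multiplies each weight by at most $e^{\varepsilon_0/2}$, so
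$$Z_i^k\le\hat Z_i^k\le(1+\varepsilon_0)Z_i^k.\tag{4}$$
The planning problem is
$$\max_{\pi\in\Pi^+}\ R^k(\pi)+\mu\,u^k(\pi)\quad\text{subject to}\quad \hat Z_i^k(\pi)\le1+\theta\,u^k(\pi)\ \text{ for all } i.\tag{5}$$
The *general mode* uses $(\theta,\mu)=(1,2H)$. The *safe mode*, available when $\zeta>0$, uses $(\theta,\mu)=(0,\,2H+H/\zeta)$.

**Algorithm 1** Optimistic Planning with Thinned Execution

For $k=1,\dots,K$:

1. Compute $z$, $P^k$ and $\ell$ from the counts.
2. Let $\pi^k$ solve (5). If (5) is infeasible, let $\pi^k$ stop at once.
3. Follow $\pi^k$. Record each transition, then continue with probability $z^2$.
4. If the agent does not continue, or if $\pi^k$ stops, follow $\pi^\circ$ to the end without recording.

We write $\tilde\pi^k$ for the policy executed in lines 3 and 4.

**Computation**: Append the accumulated rounded costs to the state. Every functional in (5) is then affine in the occupancy measure of the augmented MDP. So (5) is a standard occupancy linear program (Altman, 1999), with $\mathcal O(H^2K\max\{1,\gamma\})$ grid points per constraint. For fixed $m$, its size is polynomial in $S,A,H,K,\gamma$.

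## 5. Analysis

### 5.1. Main Result

**Theorem 5.1.** *Suppose that (1) is feasible and Assumption 2.1 holds. Let*
$$\Gamma_K=(F-1)\,(H^2S^2A)^{1/q}\,K^{1-1/q}.$$
*With probability at least $1-\delta$, Algorithm 1 satisfies the following.*

*(a) In the general mode,*
$$\mathrm{Regret}(K)=\tilde{\mathcal O}\big(H^2S\sqrt{AK}+H\Gamma_K\big),\qquad \mathrm{Violation}(K)=\tilde{\mathcal O}\big(1+\Gamma_K/\gamma\big).$$

*(b) If $\zeta>0$, then in the safe mode $\mathrm{Violation}(K)=0$ and*
$$\mathrm{Regret}(K)=\tilde{\mathcal O}\big(H^2S\sqrt{AK}+H(1+\Gamma_K)/\zeta\big).$$

For example, if $\gamma\kappa\le\log2$, part (a) gives regret $\tilde{\mathcal O}(H^2S\sqrt{AK})$ and violation $\tilde{\mathcal O}(1+\kappa HS\sqrt{AK})$. Above this threshold the exponent grows, and the growth is unavoidable.

**Theorem 5.2.** *Fix $\alpha<0$ and $\kappa>0$. There are positive constants $c_0,C_0,K_0$, depending only on $\alpha$ and $\kappa$, with the following property. Let $K\ge K_0$ and $H\ge C_0\log^2K$. Every learner has an instance on which, with probability at least $3/8$,*
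$$\max\{\mathrm{Regret}(K)/H,\ \mathrm{Violation}(K)\}\ge c_0K^{1-1/F}.$$
*The instance satisfies Assumption 2.1 and has one constraint, two actions, $\lceil\kappa\rceil+4$ states, and $\zeta\ge1-e^{-\gamma/2}$. The conclusion also holds for signed regret and violation.*

**Corollary 5.3.** *Fix $\alpha<0$ and $\kappa\ge0$. Consider the exponents $\nu$ for which some learner guarantees*
$$\mathrm{Regret}(K)+\mathrm{Violation}(K)\le\mathrm{poly}(S,A,H)\,K^\nu$$
*with probability at least $3/4$ on all feasible instances satisfying Assumption 2.1. Their infimum is $\max\{1/2,\,1-e^{-|\alpha|\kappa}\}$.*

*Proof.* Theorem 5.1 gives the upper bound. Theorem 5.2 with $H=\lceil C_0\log^2K\rceil$ gives $\nu\ge1-1/F$. Instances with zero costs contain two-armed Bernoulli bandits, for which the usual two-point argument gives $\nu\ge1/2$ (Lattimore and Szepesvári, 2020). ∎

A free fallback allows much more general constraints. Call a nonempty set $\mathcal C$ of laws on $[0,H]^m$ *monotone* if it contains the law of $C'$ whenever it contains the law of $C$ and $0\le C'\le C$ coordinatewise almost surely. Upper bounds on entropic risk, CVaR, quantiles and tail probabilities all define monotone sets. So do their unions and intersections.

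**Theorem 5.4.** *Let Assumption 2.1 hold with $\kappa=0$, and let $\mathcal C$ be monotone. Let $V^*$ be the supremum of $V_r^\pi$ over policies whose total cost vector has law in $\mathcal C$. In line 2 of Algorithm 1, maximize $R^k$ to within $1/K$ over policies whose cost law under $P^k$ lies in $\mathcal C$. With probability at least $1-\delta$, every executed policy has cost law in $\mathcal C$, and*
$$\mathrm{Regret}(K)\le6H\sqrt{DK}+1=\tilde{\mathcal O}(H^2S\sqrt{AK}).$$

**Theorem 5.5.** *Let $S\ge3$, $A\ge2$, $H\ge130$ and $K\ge H^2S^2A$. Suppose that a learner has zero violation with probability at least $3/4$ on every feasible instance of (1) with $\kappa=0$. Then its expected regret on some such instance is $\Omega(H^2S\sqrt{AK})$. The instance has $(SA)^{\mathcal O(H)}$ constraints and $|\alpha|=\mathcal O(H\log(SA)+\log K)$.*

Taking $\delta=1/K$ in Theorem 5.4 shows that the two bounds match up to logarithms. The unconstrained minimax rate for large $K$ is $\tilde\Theta(\sqrt{H^3SAK})$ (Azar et al., 2017; Domingues et al., 2021).

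### 5.2. Proof Outline

The four lemmas below are proved in Appendices B–E. The lower bounds are proved in Appendices F and G.

**Step 1**: We compare the model with the real episode.

**Lemma 5.6.** *On $\mathcal E$, every $\pi\in\Pi^+$ satisfies $R^k(\pi)\ge\mathbb E_P^\pi\sum_hr_h$. Moreover,*
$$\mathbb E^{\tilde\pi^k}W_i\le Z_i^k(\pi^k),\qquad R^k(\pi^k)-V_r^{\tilde\pi^k}\le6H\,\tilde{\mathbb E}_k^{\pi^k}\sum_h\ell_h .$$

**Step 2**: We bound the weight on rare events. For $\lambda\in\mathbb R_+^m$, put
$$X=\sum_i\lambda_iW_i,\qquad \sigma=2H+\|\lambda\|_1.$$
Backward induction gives a deterministic $\pi_\lambda\in\Pi^+$ that maximizes $\mathbb E_P^\pi[\sum_hr_h-X]$ from every history.

**Lemma 5.7.** *On $\mathcal E$, if an event $G$ has probability at most $p$ under $(P^k,\pi_\lambda)$, then*
$$\mathbb E_k^{\pi_\lambda}[X\mathbf 1_G]\le2\sigma p^{1/q}.$$

The variable $X$ can be exponentially large in $H$, but its range does not enter this bound.

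**Step 3**: We establish optimism.

**Lemma 5.8.** *On $\mathcal E$, in either mode, (5) is feasible and its value is at least $V^*$.*

**Step 4**: We sum the uncertainty over episodes.

**Lemma 5.9.** *For any adaptive choice of the plans $\pi^k$, with probability at least $1-\delta$, the event $\mathcal E$ holds and*
$$\sum_k\tilde{\mathbb E}_k^{\pi^k}\sum_h\ell_h\le\sqrt{DK},\qquad \sum_kv^k(\pi^k)\le25D .$$

**Regret Bound**: Work on the event of Lemma 5.9. Then
$$U:=\sum_ku^k(\pi^k)\le\min\{1,\gamma\}+156(F-1)\,\iota\,K\varepsilon^{1/q}.$$
Lemmas 5.8 and 5.6 give
$$V^*-V_r^{\tilde\pi^k}\le6H\,\tilde{\mathbb E}_k^{\pi^k}\sum_h\ell_h+\mu u^k(\pi^k).$$
The right side is nonnegative, so $\mathrm{Regret}(K)\le6H\sqrt{DK}+\mu U$.

**Violation Bound**: Lemma 5.6, (4) and (5) give $\mathbb E^{\tilde\pi^k}W_i\le1+\theta u^k(\pi^k)$ for every $i$. By (2), $\mathrm{Violation}(K)\le\theta U/\gamma$. Substituting the two choices of $(\theta,\mu)$ proves Theorem 5.1. ∎

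**Monotone Constraints**: When $\kappa=0$, the fallback incurs no cost almost surely. Since $\tilde P^k\le P^k$, Lemma 3.1 shows that every plan admissible in the model is executed with cost law in $\mathcal C$. Since $P^k\le P$, every policy admissible under $P$ is admissible in the model. Lemma 5.6 therefore gives $R^k(\pi^k)\ge V^*-1/K$. Its last inequality and Lemma 5.9 then prove Theorem 5.4. ∎

## 6. Extension

**Extension to unknown rewards and utilities**: Suppose that the deterministic values $r_h(s,a)$ and $g_{i,h}(s,a)$ are revealed only when played. Give untried pairs zero reward and cost in the model, and replace $F-1$ by $Fe^\gamma-1$ in $Z_i^k$ and $u^k$. An untried pair has $\ell=1$, and playing it and then falling back multiplies the expected weight by at most $Fe^\gamma$. Lemma 5.6 therefore still holds. Model weights only decrease, so Lemmas 5.7 and 5.8 hold as well. Theorem 5.1 follows with $Fe^\gamma-1$ replacing $F-1$ in $\Gamma_K$, and with the same exponent.

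**Extension to several risk parameters**: Suppose that constraint $i$ has parameter $\alpha_i<0$ and fallback cost $\kappa_i$. Take $\gamma=\max_i|\alpha_i|$, and multiply its costs and budget by $|\alpha_i|/\gamma$. The feasible set is unchanged, and the analysis applies with $F=\max_ie^{|\alpha_i|\kappa_i}$. The total violation of constraint $i$ is at most $\theta U/|\alpha_i|$.

**Extension to a fixed horizon**: Corollary 5.3 concerns bounds polynomial in $H$. If exponential factors are allowed, the exponent $1/2$ is available for every $\kappa$, including the unrestricted case $\kappa=H$. Indeed, (6) below gives $\mathbb EX\le\sigma$ and $X\le Fe^{\gamma H}\sigma$. Cauchy–Schwarz then replaces the bound in Lemma 5.7 by $\sigma(Fe^{\gamma H}p)^{1/2}$. The rest of the proof applies with $q=2$ after the second term of $u^k$ is multiplied by $(Fe^{\gamma H})^{1/2}$.

## 7. Conclusion and Future Work

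A known fallback of bounded entropic cost makes risk constraints learnable with polynomial dependence on the horizon. Its cost sets the optimal exponent of $K$, which leaves $1/2$ at $|\alpha|\kappa=\log2$. We have not determined the best dependence on $S,A,H$ for a single constraint. The case of a fallback that exists but is unknown also remains open, as does the extension to infinite state spaces.

## A. Proof of Lemma 3.2

The successive recorded outcomes of each $(h,s,a)$ may be taken to be i.i.d. The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. Chernoff's bound, with a union bound over entries and over $1\le n\le K$, gives
$$\big|\sqrt{\hat P}-\sqrt P\big|\le\sqrt{\iota/(4n)}$$
simultaneously, except with probability $2S^2AHKe^{-\iota/4}=\delta/2$. Call this event $\mathcal E$.

The entrywise claims are trivial when $z=0$. Otherwise put $t=\sqrt{\iota/N}=1-z$. On $\mathcal E$,
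$$(1-t/2)^2\hat P\le P\le(1+t/2)^2\hat P .$$
Since $(1-t/2)^2\ge1-t$ and $(1-t)(1+t/2)^2\le1$, we get $z\hat P\le P$ and $zP\le\hat P$. These imply the stated chain of inequalities.

For $n\ge1$ we have $\ell=\sum_{s'}\hat P(1-z)$. Hence
$$1-\sum_{s'}\tilde P^k\le\sum_{s'}\hat P(1-z^3)\le3\ell.$$
Every entry satisfies $\hat P(1-z)^2\le\iota/n$, so Jensen's inequality gives $\ell^2\le S\iota/n$. For $n=0$, both claims follow from $\ell=1$. ∎

## B. Proof of Lemma 5.6

The probability of interruption under $P^k$ is $\mathbb E_k^\pi\sum_h\ell_h$. Thus
$$R^k(\pi)=\mathbb E_k^\pi\Big[\sum_hr_h+H\mathbf 1\{\text{interrupted}\}\Big].$$
In the coupling of $P^k\le P$, an interruption loses at most $H$ in reward. This proves the first claim.

An interruption of $\tilde P^k$ after step $h$ is executed by falling back. This raises the conditional expected weight from $w_{i,h+1}$ to at most $Fw_{i,h+1}$, and it happens with conditional probability at most $3\ell_h$. Therefore
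$$\mathbb E^{\tilde\pi^k}W_i\le\tilde{\mathbb E}_k^{\pi^k}\Big[W_i+3(F-1)\sum_h\ell_hw_{i,h+1}\Big]\le Z_i^k(\pi^k).$$
The last step is Lemma 3.1 for $\tilde P^k\le P^k$.

In that same coupling, if the $\tilde P^k$-episode is never interrupted, its reward equals the payoff defining $R^k$. Otherwise the difference is at most $2H$. The latter event has probability at most $3\tilde{\mathbb E}_k^{\pi^k}\sum_h\ell_h$, which proves the last claim. ∎

## C. Proof of Lemma 5.7

First work under $(P,\pi_\lambda)$. Let $X_h=\sum_i\lambda_iw_{i,h}$, multiplied by $F$ at a stop and constant afterwards. Then $X_1\le\dots\le X_{H+1}=X$. Comparing $\pi_\lambda$ with the feasible policy $\pi^*$ gives
$$\mathbb E\Big[\sum_hr_h-X\Big]\ge V^*-\|\lambda\|_1,\qquad\text{and hence}\qquad X_1\le\mathbb EX\le H+\|\lambda\|_1.\tag{6}$$

Let $\mathcal F_h$ be the history through $s_h$. If the episode is still running, continuing with $\pi_\lambda$ is at least as good as stopping. At most $H$ reward remains, so
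$$\mathbb E[X\mid\mathcal F_h]\le FX_h+H.\tag{7}$$

Fix $x\ge X_1$, and let $\tau$ be the first $h$ with $X_{h+1}>x$. The policy and the costs are deterministic, so $X_{h+1}$ is $\mathcal F_h$-measurable. Thus $\{\tau=h\}\in\mathcal F_h$. On this event the episode is still running and $X_h\le x$. These events partition $\{X>x\}$, so (7) yields
$$\mathbb E[X\mathbf 1\{X>x\}]\le(Fx+H)\,\mathbb P(X>x).$$

Put $\varphi(x)=\mathbb E[X-x]_+$. This function is Lipschitz, with $\varphi'(x)=-\mathbb P(X>x)$ almost everywhere. Since $q-1\ge\max\{1,F-1\}$, almost every $x\ge X_1$ satisfies
$$\varphi(x)\le\big((F-1)x+H\big)\mathbb P(X>x)\le-(q-1)(x+H)\varphi'(x).$$
Hence $\varphi(x)(x+H)^{1/(q-1)}$ is nonincreasing on $[X_1,\infty)$. By (6), both $\varphi(X_1)$ and $X_1+H$ are at most $\sigma$. It follows that
$$\varphi(x)\le\sigma(\sigma/x)^{1/(q-1)}.\tag{8}$$
This also holds for $0<x<X_1$, because there $\varphi(x)\le\sigma$ and $x\le\sigma$.

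Lemma 3.1 gives $\mathbb E_k^{\pi_\lambda}[X-x]_+\le\varphi(x)$. Consequently
$$\mathbb E_k^{\pi_\lambda}[X\mathbf 1_G]\le xp+\sigma(\sigma/x)^{1/(q-1)}.$$
For $p>0$, take $x=\sigma p^{-(q-1)/q}$. The case $p=0$ is immediate. ∎

## D. Proof of Lemma 5.8

Fix $\lambda\ge0$, and abbreviate $v=v^k(\pi_\lambda)$ and $u=u^k(\pi_\lambda)$. We first show that
$$\mathbb E_k^{\pi_\lambda}\sum_h\ell_hX_{h+1}\le\sigma\iota\,(v+\varepsilon)^{1/q}.\tag{9}$$

*Steps with $\ell_h\ge1/H$.* Their contribution equals $\mathbb E_k^{\pi_\lambda}[X\mathbf 1_G]$, where $G$ is the event of interruption at such a step. This event has probability at most $v$. Lemma 5.7 bounds the contribution by $2\sigma v^{1/q}$.

*Steps with $\ell_h<1/H$.* Let $Y\le1$ be the sum of $\ell_h$ over these steps. Cauchy–Schwarz gives $\mathbb E_k^{\pi_\lambda}Y^2\le v$, so $\{Y>t\}$ has probability at most $v/t^2$. Their contribution is at most
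$$\mathbb E_k^{\pi_\lambda}[XY]=\int_0^1\mathbb E_k^{\pi_\lambda}[X\mathbf 1\{Y>t\}]\,dt\le\frac\sigma K+2\sigma v^{1/q}\int_{1/K}^1t^{-2/q}\,dt.$$
Since $q\ge2$, the last integral is at most $\log K$.

Adding the two contributions proves (9), because $2\log(eK)\le\iota/2$ and $1/K\le\varepsilon^{1/q}$.

Next, $(v+\varepsilon)^{1/q}\le\varepsilon^{1/q}(1+v/\varepsilon)$ and $\mathbb E_k^{\pi_\lambda}X\le\mathbb E_P^{\pi_\lambda}X\le\sigma$. Together with (4), (9) and $\varepsilon_0\le1$, these give
$$\sum_i\lambda_i\hat Z_i^k(\pi_\lambda)\le\mathbb E_P^{\pi_\lambda}X+\sigma u.\tag{10}$$

Describe a policy by the products of its action probabilities along each history. These vectors form a polytope, on which all functionals in (5) are affine. By linear programming duality, the value of (5), taken as $-\infty$ if it is infeasible, equals $\inf_{\lambda\ge0}\max_\pi\mathcal L(\pi,\lambda)$, where
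$$\mathcal L(\pi,\lambda)=R^k(\pi)+(\mu+\theta\|\lambda\|_1)u^k(\pi)+\sum_i\lambda_i\big(1-\hat Z_i^k(\pi)\big).$$

If $\mu+\theta\|\lambda\|_1\ge\sigma$, then Lemma 5.6, (10) and (6) give
$$\mathcal L(\pi_\lambda,\lambda)\ge\mathbb E_P^{\pi_\lambda}\Big[\sum_hr_h-X\Big]+\|\lambda\|_1\ge V^*.$$
This covers every $\lambda$ in the general mode, and $\|\lambda\|_1\le H/\zeta$ in the safe mode.

For the remaining $\lambda$, use the policy that stops at once. It has $\hat Z_i^k=Fw_{i,1}\le1-\zeta$, so its Lagrangian is at least $\zeta\|\lambda\|_1>H\ge V^*$. ∎

## E. Proof of Lemma 5.9

Let $T_k=\sum_h1/\bar n_h(s_h,a_h)\in[0,H]$, summed over the recorded steps of episode $k$. Its conditional mean at the start of the episode is $e_k=\tilde{\mathbb E}_k^{\pi^k}\sum_h1/\bar n_h$. Each $(h,s,a)$ is visited at most once per episode, so $\sum_kT_k\le HSA(2+\log K)$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le k}(e_j/2-T_j)/H\big)$ is a supermartingale. With probability at least $1-\delta/2$, Markov's inequality gives
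$$\sum_ke_k\le2\sum_kT_k+2H\log(2/\delta)\le2HSA\iota .$$
Thus $HS\iota\sum_ke_k\le D$. Lemma 3.2 and Cauchy–Schwarz give $\tilde{\mathbb E}_k^{\pi^k}\sum_h\ell_h\le\sqrt{HS\iota e_k}$. A second application of Cauchy–Schwarz proves the first bound.

For the second bound we use a $(1+1/H)$ recursion, as in Azar et al. (2017). On $\mathcal E$, every entry satisfies
$$P^k\le(1+1/H)\tilde P^k+8H\iota/\bar n.\tag{11}$$
Indeed, if $1-z\le1/(4H)$, then $\tilde P^k\ge z^2P^k\ge(1-\frac1{2H})P^k$, which suffices. Otherwise,
$$P^k-\tilde P^k\le2\hat P(1-z)\le8H\hat P(1-z)^2\le8H\iota/\bar n.$$

Let $f_h$ be the conditional expectation of $\sum_{t\ge h}\min\{\ell_t,H\ell_t^2\}$ under $(P^k,\pi^k)$, given the history through $s_h$. It is at most a conditional interruption probability, so $0\le f_h\le1$. By (11) and Lemma 3.2,
$$f_h\le\sum_{a\ne\text{stop}}\pi^k(a\mid\text{history})\Big[\frac{9HS\iota}{\bar n_h(s_h,a)}+\Big(1+\frac1H\Big)\sum_{s'}\tilde P_h^k(s'|s_h,a)f_{h+1}\Big].$$
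Unrolling gives $v^k(\pi^k)\le9(1+1/H)^HHS\iota\,e_k\le25HS\iota\,e_k$. Summing over $k$ completes the proof. ∎

## F. Proof of Theorem 5.2

**Parameters.** Take $K$ large, and put
$$x=\frac1{\log K},\qquad a=e^x,\qquad\rho=\frac{F-a}{a(F-1)}\in(0,1).$$
This choice ensures
$$a(\rho F+1-\rho)=F.\tag{12}$$
Let $d$ be the least integer with $\rho^d\le1/(4K)$, and let $\omega=(a\rho)^d$. Taylor expansion gives
$$\log\frac1{a\rho}=\frac x{F-1}+\mathcal O(x^2),\qquad\log\frac1\rho=\frac{Fx}{F-1}+\mathcal O(x^2).$$
Hence $d=\mathcal O(\log^2K)$, $\rho^d=\Theta(1/K)$, and $\omega=(\rho^d)^{1/F+\mathcal O(x)}=\Theta(K^{-1/F})$. Choose $C_0$ so that $H\ge d+1+\lceil\kappa\rceil$.

**Instances.** The actions are *go* and *halt*. Halting enters a deterministic path with zero reward. Its first $\lceil\kappa\rceil$ steps, including the halting step, cost $\kappa/\lceil\kappa\rceil$ each, and later steps cost nothing. The fallback always halts.

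Off this path, *go* earns reward $1$ and acts as follows.

- At the initial state, it costs $1$ and leads to the state *chain*.
- At *chain*, it costs $x/\gamma\le1$. In steps $2,\dots,d$ it stays with probability $\rho$ and otherwise leads to *clear*.
- In step $d+1$, the outcome of probability $\rho$ leads to *clear* in instance $M_0$ and to *trap* in instance $M_1$. The other outcome leads to *clear*.
- At *clear* and *trap*, it stays in place, at cost $0$ and $1$ respectively.

In $M_0$, (12) and induction show that always going has
$$\mathbb Ee^{\gamma C}=\Lambda:=e^\gamma\big(F-\omega(F-1)\big).$$
Set $B=H-\gamma^{-1}\log\Lambda$ in both instances. Then $V^*=H$ in $M_0$. For large $K$ we have $\Lambda\ge Fe^{\gamma/2}$. So both instances are feasible and $\zeta\ge1-e^{-\gamma/2}$.

**Trade-off.** Suppose that a policy goes at step 1 with probability $p$. Its regret in $M_0$ is at least $H(1-p)$.

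In $M_1$, the exponential moment of the remaining cost is at least $F$ on entering *trap*, because each of the next $\lceil\kappa\rceil$ steps costs at least $\kappa/\lceil\kappa\rceil$. By (12) and backward induction, it is also at least $F$ at *chain*. Therefore
$$\mathbb Ee^{\gamma C}\ge F(1-p+pe^\gamma)\ge Fe^{\gamma p}.$$
The signed violation in $M_1$ is thus at least
$$\frac1\gamma\log\frac{Fe^{\gamma p}}\Lambda\ge\frac{\omega(F-1)}{\gamma F}-(1-p).$$

Couple the learner's runs in $M_0$ and $M_1$. They coincide unless the distinguishing outcome occurs, which has probability at most $K\rho^d\le1/4$. When they coincide, the signed quantities satisfy
$$\frac{\mathrm{Regret}_{M_0}(K)}H+\mathrm{Violation}_{M_1}(K)\ge\frac{K\omega(F-1)}{\gamma F}=\Omega(K^{1-1/F}).$$
One of the two terms is therefore at least half of this bound with probability at least $3/8$. ∎

## G. Proof of Theorem 5.5

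We use three standard inequalities, with natural logarithms (Chung et al., 1986; Boucheron et al., 2013).

- **Shearer.** Let $\xi$ be a discrete random vector, and let a random coordinate set $I$ contain each coordinate with probability $p$. The average over $I$ of the entropy of $\xi_I$ is at least $p$ times the entropy of $\xi$.
- **Marton.** A law $\nu$ on $\{\pm1\}^n$ can be coupled with the uniform law so that the expected Hamming distance is at most $\sqrt{n\,\mathrm{KL}(\nu\|\mathrm{unif})/2}$.
- **Fano.** If an event has probability at most $e^{-t}$ under the product of the laws of two variables, then its probability under their joint law is at most $(\mathcal I+\log2)/t$. Here $\mathcal I$ is their mutual information.

**Instances.** Put
$$J=\Big\lfloor\frac{S-1}2\Big\rfloor,\qquad n=\Big\lfloor\frac H2\Big\rfloor-1\ge64,\qquad d=J^2(A-1),\qquad\eta=\sqrt{\frac d{64K}}\le\frac1{32n}.$$
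One action, *halt*, leads to an absorbing state and yields no reward or cost from then on. It is the fallback. The other states are the pairs $(j,b)\in[J]\times\{\pm1\}$.

Instances are indexed by signs $\xi=(\xi_t(j,a,j'))\in\{\pm1\}^{nd}$. At step 1, every non-halting action leads to $(j_1,+1)$ with $j_1$ uniform. At step $t+1$, for $t\in[n]$, a non-halting action $a$ leads from $(j,\cdot)$ to $(j',b)$ with probability
$$\frac{1+\eta\,\xi_t(j,a,j')\,b}{2J}.$$
From step $n+2$ onward, non-halting actions keep the state and earn reward $1$. Earlier steps earn nothing.

A *pattern* $\tau$ consists of a route $(j_1,a_1,\dots,a_n,j_{n+1})$ and bits $b\in\{\pm1\}^n$. Let $M$ be the number of patterns, and let $\xi_\tau\in\{\pm1\}^n$ list the signs along the route. The probability that a policy $\pi$ follows $\tau$ and does not halt at step $n+2$ has the form
$$p_\xi^\pi(\tau)=\frac{\psi^\pi(\tau)L_\xi(\tau)}M,\qquad L_\xi(\tau)=\prod_{t=1}^n(1+\eta\,\xi_{\tau,t}b_t)=(1-\eta^2)^{n/2}e^{\beta\langle\xi_\tau,b\rangle}.$$
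Here $\psi^\pi\ge0$ does not depend on $\xi$, and $\beta=\operatorname{artanh}\eta\in[\eta,2\eta]$.

There is one constraint per pattern. Its cost is $1$ at each step $2,\dots,n+1$ whose state and action match $\tau$. Its cost is also $1$ at step $n+2$ if the state matches and the agent does not halt. All other costs are zero. Take $e^\gamma=M/\eta$, and choose the threshold so that the constraint reads
$$\mathbb Ee^{\gamma C_\tau}\le e^{\gamma(n+1)}/M+e^{\gamma n}.$$
This constraint holds if $p_\xi^\pi(\tau)\le1/M$, and it implies $p_\xi^\pi(\tau)\le(1+\eta)/M$.

**Optimal value.** Choose non-halting actions uniformly, and continue at step $n+2$ with probability $\min\{1,1/L_\xi(\tau)\}$. This policy is feasible. Write $\mathbb E_\tau$ for the uniform average over patterns. Each perturbed transition has divergence at most $\eta^2$ from the uniform one, so Pinsker's inequality gives
$$V^*\ge(H-n-1)\,\mathbb E_\tau\min\{L_\xi,1\}\ge(H-n-1)\big(1-\eta\sqrt{n/2}\big).\tag{13}$$

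**Policies feasible in many instances.** Let $\Xi(\pi)$ be the set of sign vectors for which $\pi$ is feasible. Call it *large* if $|\Xi(\pi)|\ge2^{nd}e^{-nd/8}$.

Suppose that it is large, and draw $\xi'$ uniformly from it. A uniform route uses each coordinate with probability $1/d$. By Shearer's inequality, the divergence of the law of $\xi'_\tau$ from the uniform law is at most $n/8$ on average over routes. Marton's and Jensen's inequalities then give
$$\mathbb E_\tau\max_{\xi'\in\Xi(\pi)}\langle\xi'_\tau,b\rangle\ge n-2\sqrt{\frac n2\cdot\frac n8}=\frac n2.$$

Now let $\xi\in\Xi(\pi)$, and put
$$\Delta(\tau)=\max_{\xi'\in\Xi(\pi)}\langle\xi'_\tau,b\rangle-\langle\xi_\tau,b\rangle.$$
Then $0\le\beta\Delta\le1$ and $\mathbb E_\tau\Delta\ge n/2$. Feasibility gives $\psi^\pi L_{\xi'}\le1+\eta$ for all $\xi'\in\Xi(\pi)$. Hence
$$\sum_\tau p_\xi^\pi(\tau)\le(1+\eta)\,\mathbb E_\tau e^{-\beta\Delta}\le(1+\eta)\Big(1-\frac{\eta n}4\Big).$$
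The reward of $\pi$ is at most $H-n-1$ times this probability. By (13) and $n\ge64$,
$$V^*-V_r^\pi\ge\frac H2\,\eta\Big(\frac n4-1-\sqrt{n/2}\Big)\ge\frac{H\eta n}{16}.\tag{14}$$

**Information bound.** Draw $\xi$ uniformly, and let $\pi$ be the policy that the learner executes in a given episode. Comparison with the unperturbed model shows that the mutual information between $\xi$ and $\pi$ is at most $Kn\eta^2$. Fano's inequality gives
$$\mathbb P\big(\xi\in\Xi(\pi)\text{ and }\Xi(\pi)\text{ is not large}\big)\le\frac{8(Kn\eta^2+\log2)}{nd}<\frac14.$$
By hypothesis, $\xi\in\Xi(\pi)$ with probability at least $3/4$. So (14) applies with probability at least $1/2$ in every episode. The expected regret, averaged over $\xi$, is therefore at least
$$\frac{KH\eta n}{32}=\Omega\big(H^2S\sqrt{AK}\big).\qquad∎$$
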